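# THE NUMBER OF SUPPORT FUNCTIONS IN SECOND-ORDER SUFFICIENT CONDITIONS FOR MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order sufficient conditions in vector optimization allow a different support function for each critical direction. We ask how many are needed. For unconstrained, twice differentiable problems with $p\ge3$ objectives and the Pareto order, the worst case over all numbers of variables is exactly the largest number of vertices of a polytope with $p$ facets. This number has order $\varphi^p/\sqrt p$, where $\varphi$ is the golden ratio, and quadratic objectives attain it. For a general ordering cone, a uniform bound exists if and only if the cone is polyhedral. For $C^{1,1}$ data there is no bound, even with two objectives and two variables. We also find the exact worst-case number of Lagrange multipliers in the classical second-order conditions under the Mangasarian–Fromovitz constraint qualification.

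**Key words:** support function, strict local minimum, second-order conditions, Lagrange multipliers, cyclic polytope.

**Mathematics Subject Classification:** 90C29, 90C46, 52B05.

## 1. Introduction

The multiplier in a second-order optimality condition may depend on the critical direction [8, 11]. Support functions, which go back to Hestenes [15] and were carried over to vector problems by Jiménez and Novo [16], have the same feature. Chuong [12] combined them with the second-order approximations of [2]. His Theorem 4.3 lets the support vary with the direction, while his Proposition 4.6 keeps it fixed. The purpose of this paper is to measure the gap between these two forms: *how many supports does one need in order to treat all critical directions?*

Earlier work has concentrated on whether one multiplier is enough. Positive answers come from Yuan's lemma [20] and its extensions by Baccari and Trad [6], Haeser [14], and Song and Xia [19]. Negative answers are due to Arutyunov [4], Anitescu [3] and Baccari [5]. In those counterexamples the multiplier set is a simplex (see [14, Section 4]), so they never require more multipliers than there are constraints. For smooth data the vertices of the multiplier polytope always suffice, an observation used in [14]. With two objectives this bound is wasteful, since Yuan's lemma replaces two vertices by one multiplier. We know of no earlier determination of the worst case. The bounds on aggregations of quadratic inequalities in [9, 10] concern a different task, the description of convex hulls.

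We show that the worst case admits no saving once the multiplier polytope has dimension at least two. For $2\le d\le p-1$ we construct $p$ quadratic objectives whose multiplier polytope has dimension $d$, has as many vertices as McMullen's upper bound theorem permits, and cannot be replaced by any smaller set of supports. For twice differentiable unconstrained problems with $p=1,2,\dots,10$ objectives, the worst-case numbers are therefore
$$1,\ 1,\ 3,\ 4,\ 6,\ 9,\ 14,\ 20,\ 30,\ 50.$$
The extremal examples have exponentially many variables. However, every growth rate $b^p$ with $b<\varphi=(1+\sqrt5)/2$ already occurs with $O(p)$ variables.

Section 2 fixes the notation. Section 3 reduces the question to quadratic forms and gives the main construction. Section 4 contains the results for unconstrained problems, and Section 5 treats equality and inequality constraints.

## 2. Preliminaries

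Let $D\subset\mathbb R^p$ be a closed, convex, pointed cone with nonempty interior, and let $D^+$ be its positive polar cone. We write $\lambda y$ for $\langle\lambda,y\rangle$. Until Section 5 we consider
$$D\text{-}\min f(x),\qquad x\in\mathbb R^n,$$
where $f:\mathbb R^n\to\mathbb R^p$ is differentiable at $\bar x$. The point $\bar x$ is a *strict local minimum of order* 2, written $\bar x\in\operatorname{strl}(2,f)$, if for some $\alpha>0$
$$\operatorname{dist}\big(f(x)-f(\bar x),-D\big)\ge\alpha\|x-\bar x\|^2\quad\text{for all $x$ near }\bar x .$$

Fix $e\in\operatorname{int}D$, taking $e=(1,\dots,1)$ when $D=\mathbb R^p_+$. The critical cone and the multiplier set are
$$C(f,\bar x)=\{v:\nabla f(\bar x)v\in-D\},\qquad \Lambda(f,\bar x)=\{\lambda\in D^+:\lambda e=1,\ \lambda\nabla f(\bar x)=0\}.$$
The standard simplex in $\mathbb R^p$ is denoted by $\Delta_p$. A *quadratic map* is a polynomial map of degree at most two.

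**Definition 2.1.** (i) A *weak local support* for $f$ at $\bar x$ is a pair $(\lambda,F)$, where $\lambda\in D^+$ and $F$ is a real function with $F\le\lambda f$ near $\bar x$, $F(\bar x)=\lambda f(\bar x)$ and $\nabla F(\bar x)=0$.

(ii) The support *settles* a direction $v$ if there is a set $B$ of bilinear forms such that
$$F(x)-F(\bar x)\in B(x-\bar x,x-\bar x)+o(\|x-\bar x\|^2)$$
and $N(v,v)>0$ for all $N\in\operatorname{cl}B\cup(B_\infty\setminus\{0\})$. Here $B_\infty$ consists of all limits of sequences $t_kN_k$ with $t_k\downarrow0$ and $N_k\in B$.

In this language the sufficient condition reads as follows.

**Theorem 2.2** ([12, Theorem 4.3]). *If every $v\in C(f,\bar x)\setminus\{0\}$ is settled by some weak local support, then $\bar x\in\operatorname{strl}(2,f)$.*

**Definition 2.3.** The *support number* $\sigma(f,\bar x)$ is the least size of a family of weak local supports that together settle all $v\in C(f,\bar x)\setminus\{0\}$. It is $\infty$ if no finite family does so.

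We recall two classical results. For $2\le d\le p-1$ put
$$u(p,d)=\binom{p-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{p-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1},\qquad U(p)=\max_{2\le d\le p-1}u(p,d).$$
By Stirling's formula, $U(p)$ has exact order $\varphi^p/\sqrt p$.

**Theorem 2.4** (McMullen [18]; see also [21]). *A $d$-polytope with at most $p$ facets has at most $u(p,d)$ vertices. For any $t_1<\dots<t_p$, the cyclic polytope $\operatorname{conv}\{(t_i,t_i^2,\dots,t_i^d):1\le i\le p\}$ has exactly $u(p,d)$ facets.*

**Theorem 2.5** (Erdős and Szekeres [13]). *For each $\nu\ge3$, every sufficiently large finite planar set with no three collinear points contains the vertices of a convex $\nu$-gon.*

## 3. Support functions

For twice differentiable data, counting supports amounts to counting multipliers.

**Proposition 3.1.** *(i) If $(\lambda,F)$ settles $v$, then $\lambda\ne0$, $\lambda\nabla f(\bar x)=0$ and*
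$$\liminf_{t\downarrow0}t^{-2}\lambda\big(f(\bar x+tv)-f(\bar x)\big)>0 .$$

*(ii) If $f$ is twice differentiable at $\bar x$, then $\sigma(f,\bar x)$ is the least size of a finite set $S\subset\Lambda(f,\bar x)$ such that*
$$\max_{\lambda\in S}\lambda\nabla^2f(\bar x)(v,v)>0\quad\text{for all }v\in C(f,\bar x)\setminus\{0\}.\tag{1}$$

*Proof.* (i) The function $\lambda f-F$ has a local minimum at $\bar x$, so $\lambda\nabla f(\bar x)=0$.

Let $c=\inf_{N\in B}N(v,v)$. If $c\le0$, take a minimizing sequence in $B$. Either it has a convergent subsequence, or its normalization has a subsequence converging to a point of $B_\infty\setminus\{0\}$. In both cases the limit satisfies $N(v,v)\le0$, a contradiction. Hence $c>0$, and
$$\lambda\big(f(\bar x+tv)-f(\bar x)\big)\ge F(\bar x+tv)-F(\bar x)\ge ct^2+o(t^2).$$
In particular $\lambda\neq0$.

(ii) By (i), the normalized multipliers of any family that settles all nonzero critical directions satisfy (1). Conversely, if $S$ satisfies (1), use the supports $(\lambda,\lambda f)$, $\lambda\in S$, with $B=\{\frac12\lambda\nabla^2f(\bar x)\}$. □

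The next fact is classical (cf. [8, 11]). We include the short proof.

**Proposition 3.2.** *Let $D=\mathbb R^p_+$ and let $f$ be twice differentiable at $\bar x\in\operatorname{strl}(2,f)$. Then the set of vertices of $\Lambda(f,\bar x)$ satisfies (1).*

*Proof.* There is $\alpha>0$ such that $\max_i(f_i(x)-f_i(\bar x))\ge\alpha\|x-\bar x\|^2$ near $\bar x$. Let $v\in C(f,\bar x)\setminus\{0\}$ and put $x=\bar x+tv+\frac12t^2w$ with $t\downarrow0$. Since $\nabla f(\bar x)v\le0$, we obtain
$$\max_i\big(\nabla f_i(\bar x)w+\nabla^2f_i(\bar x)(v,v)\big)\ge2\alpha\|v\|^2\quad\text{for all }w .$$
By linear programming duality, the infimum of the left side over $w$ is the maximum of $\lambda\nabla^2f(\bar x)(v,v)$ over $\Lambda(f,\bar x)$. This maximum is attained at a vertex. □

All our lower bounds for smooth data rest on the following lemma. It builds a family of quadratic forms with prescribed diagonal and positive maximum, from a hypothesis that involves only one planar projection.

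**Lemma 3.3.** *Let $\Lambda$ be a compact convex set in a Euclidean space, $\pi$ an affine map of $\operatorname{aff}\Lambda$ onto $\mathbb R^2$, and $\Omega\subset\mathbb R^2$ a convex set with nonempty interior. Let $a_1,\dots,a_\nu$, $\nu\ge3$, be affine functions on $\operatorname{aff}\Lambda$. Suppose that for each $j$ there is $\lambda_j\in\Lambda$ with*
$$a_j(\lambda_j)>0,\qquad\pi(\lambda_j)\in\partial\Omega .$$
*Then there are quadratic forms $q_\lambda$ on $\mathbb R^\nu$, depending affinely on $\lambda$, such that*
$$q_\lambda(e_j)=a_j(\lambda)\quad(1\le j\le\nu),\qquad\max_{\lambda\in\Lambda}q_\lambda(x)>0\quad(x\ne0),$$
*where $e_1,\dots,e_\nu$ is the standard basis.*

*Proof.* **Step 1: strictly convex position.** Apply to all $\lambda_j$ a homothety with ratio slightly below 1, centered in the relative interior $\operatorname{ri}\Lambda$, and apply the corresponding homothety to $\Omega$. We may thus assume $\lambda_j\in\operatorname{ri}\Lambda$. After intersecting $\operatorname{cl}\Omega$ with a large disc, we may also assume that $\Omega$ is compact.

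Approximate $\Omega$ by strictly convex bodies. On the boundary of such a body we can choose distinct points $\mu_j$ as close as we wish to the points $\pi(\lambda_j)$. Since $\pi$ is open on $\operatorname{ri}\Lambda$, a small change of $\lambda_j$ gives $\pi(\lambda_j)=\mu_j$ and preserves $a_j(\lambda_j)>0$. Renumber so that $\mu_1,\dots,\mu_\nu$ are the vertices of a convex polygon in counterclockwise order.

**Step 2: a loop in $\Lambda$.** Replace each side of this polygon by an outward circular arc of large radius. The arcs bound a strictly convex compact set $\Omega'$.

Let $J$ be a linear right inverse of the linear part of $\pi$. If $z$ lies on the arc over $[\mu_j,\mu_{j+1}]$ (indices modulo $\nu$) and has orthogonal projection $z'=(1-s)\mu_j+s\mu_{j+1}$ on that side, put
$$\gamma(z)=(1-s)\lambda_j+s\lambda_{j+1}+J(z-z').$$
The set $\operatorname{conv}\{\lambda_j\}$ is a compact subset of $\operatorname{ri}\Lambda$. So for a large enough radius, $\gamma$ maps $\partial\Omega'$ continuously into $\Lambda$. Moreover $\pi(\gamma(z))=z$ and $\gamma(\mu_j)=\lambda_j$.

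Let a unit vector $\omega(\theta)$, $0\le\theta\le2\pi$, turn once counterclockwise, and let $z(\theta)$ be the unique minimizer of $\langle\omega(\theta),\cdot\rangle$ on $\Omega'$. Then $z(\theta)$ is continuous and travels once counterclockwise around $\partial\Omega'$. Choose $\omega(0)$ so that $z(0)$ lies strictly between $\mu_\nu$ and $\mu_1$. The sets $I_j=\{\theta:z(\theta)=\mu_j\}$ are then disjoint closed intervals in $(0,2\pi)$, in increasing order.

The function
$$\rho_j(\theta)=\langle\omega(\theta),\mu_j-z(\theta)\rangle$$
vanishes on $I_j$ and is positive elsewhere. Let $\varepsilon_j(\theta)$ equal $1$ before $I_j$, $0$ on $I_j$, and $-1$ after $I_j$. The functions
$$w_j(\theta,x)=\varepsilon_j(\theta)\rho_j(\theta)x_j$$
are continuous, and $w_j(2\pi,x)=-w_j(0,x)$. By the intermediate value theorem, for each unit vector $x$ there is $\theta$ such that $(\theta,x)$ belongs to the compact set
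$$Z=\Big\{(\theta,x):\|x\|=1,\ \sum_jw_j(\theta,x)=0\Big\}.$$

**Step 3: a form with zero diagonal.** For $z\in\mathbb R^2$ define
$$A_z(x)=-\sum_{i<j}\det(\mu_i-z,\mu_j-z)\,x_ix_j .$$
This form is affine in $z$, and $A_z(e_j)=0$.

Fix $\theta$, and write $z=z(\theta)$, $\omega=\omega(\theta)$. If $\theta\in I_j$, the index $j$ contributes nothing to $A_z$ and $w_j=0$, so we omit it from the sums below. For the remaining indices write
$$\mu_j-z=\rho_j(\omega+\tau_j\omega^\perp),$$
where $(\omega,\omega^\perp)$ is a positively oriented orthonormal basis. By strict convexity the numbers $\tau_j$ are distinct.

For $i<j$ we have $\det(\mu_i-z,\mu_j-z)=\rho_i\rho_j(\tau_j-\tau_i)$. This is negative if $\theta$ lies between $I_i$ and $I_j$, and positive otherwise. Hence it equals $\varepsilon_i\varepsilon_j\rho_i\rho_j|\tau_i-\tau_j|$, and
$$A_z(x)=-\sum_{i<j}|\tau_i-\tau_j|w_iw_j=-\int_{\mathbb R}\Big(\sum_{\tau_j<\tau}w_j\Big)\Big(\sum_{\tau_j>\tau}w_j\Big)d\tau .$$
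For $(\theta,x)\in Z$ this becomes
$$A_{z(\theta)}(x)=\int_{\mathbb R}\Big(\sum_{\tau_j<\tau}w_j\Big)^2d\tau\ge0.\tag{2}$$
Equality in (2) forces all $w_j$ to vanish. As $\|x\|=1$, this means that $\theta\in I_j$ and $x=\pm e_j$ for some $j$.

**Step 4: the diagonal.** The continuous function
$$H(\theta,x)=\sum_ja_j\big(\gamma(z(\theta))\big)x_j^2$$
equals $a_j(\lambda_j)>0$ at each point of $Z$ where equality holds in (2). Hence $A_{z(\theta)}(x)$ is bounded away from zero on the compact set $Z\cap\{H\le0\}$. It follows that $TA_{z(\theta)}(x)+H(\theta,x)>0$ on $Z$ for some $T>0$. Put
$$q_\lambda(x)=TA_{\pi(\lambda)}(x)+\sum_ja_j(\lambda)x_j^2 .$$
Then $q_\lambda(e_j)=a_j(\lambda)$. Given a unit vector $x$, choose $\theta$ with $(\theta,x)\in Z$. The point $\lambda=\gamma(z(\theta))\in\Lambda$ gives $q_\lambda(x)>0$. □

**Remark 3.4.** The forms along our loop have at most one negative eigenvalue. Blekherman and Dunbar [10, Proposition 3.4], building on Agrachev and Lerario [1], identified loops of this kind as certificates of infeasibility for systems built from three quadratic forms. Up to a constant factor, $A_z$ is the signed area of a polygon with prescribed edge directions, a form studied by Bavard and Ghys [7]. Lemma 3.3 adds a prescribed diagonal and allows $\Lambda$ to have any dimension $\ge 2$. We shall use the vectors $e_j$ as pairwise incompatible tests, in the manner of the hiding sets of Kaibel and Weltge [17].

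The next lemma turns such forms into an optimization problem.

**Lemma 3.5.** *Let $D=\mathbb R^p_+$ and $\Lambda=\Delta_p\cap E$, where $E$ is a linear subspace containing a strictly positive vector. Let $q_\lambda$ be quadratic forms on $\mathbb R^\nu$, affine in $\lambda$, with $\max_{\lambda\in\Lambda}q_\lambda(x)>0$ for $x\neq0$. Then there is a quadratic map $f:\mathbb R^{p-\dim E}\times\mathbb R^\nu\to\mathbb R^p$ such that $0\in\operatorname{strl}(2,f)$ and*
$$\Lambda(f,0)=\Lambda,\qquad C(f,0)=\{0\}\times\mathbb R^\nu,\qquad \lambda f(y,x)=q_\lambda(x)\quad(\lambda\in\Lambda).$$

*Proof.* Affine functions on $\Lambda\subset\Delta_p$ extend to linear functions on $\mathbb R^p$. So there is a homogeneous quadratic map $Q$ with $\lambda Q(x)=q_\lambda(x)$ for $\lambda\in\Lambda$. Let $W$ be an injective linear map with range $E^\perp$, and put $f(y,x)=Wy+Q(x)$.

Then $\Lambda(f,0)=\Lambda$. If $Wy\le0$, multiplying by a strictly positive vector of $E$ gives $Wy=0$, so $y=0$. This identifies the critical cone. Theorem 2.2, applied to the supports $(\lambda,\lambda f)$, shows that $0\in\operatorname{strl}(2,f)$. □

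## 4. Problem without constraints

**Theorem 4.1.** *Let $D=\mathbb R^p_+$ and $2\le d\le p-1$.*

*(i) If $f$ is twice differentiable at $\bar x\in\operatorname{strl}(2,f)$ and $\dim\Lambda(f,\bar x)=d$, then $\sigma(f,\bar x)\le u(p,d)$.*

*(ii) For $n=p-d-1+u(p,d)$ there is a quadratic map $f:\mathbb R^n\to\mathbb R^p$ with*
$$0\in\operatorname{strl}(2,f),\qquad\dim\Lambda(f,0)=d,\qquad\sigma(f,0)=u(p,d).$$
*For this map, a set $S\subset\Lambda(f,0)$ needs at least $u(p,d)$ elements even to satisfy (1) with $\ge$ in place of $>$.*

*Proof.* The polytope $\Lambda(f,\bar x)$ has at most $p$ facets, so (i) follows from Propositions 3.1 and 3.2 and Theorem 2.4. We prove (ii).

**Step 1: the polytope.** Put $r_0=p-d+1\ge2$ and $\delta=1/(8p\,d^{2d})$. Define nodes by
$$t_1=0,\qquad t_{r_0+k}=k\quad(1\le k\le d-1),\qquad t_r=\delta\,t_{r+1}^{\,d-1}\quad(r=r_0,r_0-1,\dots,2).$$
Thus $0=t_1<t_2<\dots<t_{r_0}=\delta<t_{r_0+1}=1$.

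Identify a polynomial $P$ of degree at most $d$ with the vector $(P(t_1),\dots,P(t_p))$. These vectors form a subspace $E$ of dimension $d+1$ containing $e$. Let $\Lambda=\Delta_p\cap E$.

A nonzero polynomial in $E$ has at most $d$ roots, so $\Lambda$ is a simple $d$-polytope. Its vertices are its elements that vanish at $d$ nodes. They correspond to the facets of the cyclic polytope, so there are $u(p,d)$ of them.

With $\kappa=5d^d$, set
$$\pi(P)=\big(P(0),\,P(0)-P(t_2)\big),\qquad\Omega=\{(\xi,\eta):\xi\ge0,\ \eta\le t_2\sqrt{\kappa\xi}\}.$$
The functionals $P(0)$, $P(t_2)$ and $\sum_iP(t_i)$ are linearly independent: the first two are independent, and $t(t-t_2)$ annihilates them but not the third. Hence $\pi$ maps $\operatorname{aff}\Lambda$ onto $\mathbb R^2$. The set $\Omega$ is convex and has nonempty interior.

If a vertex $V$ has $V(0)=0$, then $\pi(V)=(0,-V(t_2))\in\partial\Omega$. For such a vertex we put $\lambda_V=V$.

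**Step 2: the other vertices.** Suppose that $P\in\Lambda$ is a positive multiple of
$$R(t)=\prod_{k=1}^d(1-t/s_k),\qquad\text{where } s=\min_ks_k\ge t_2 .$$
Then $t_2/s\le1-R(t_2)\le d\,t_2/s$. Hence both coordinates of $\pi(P)=(\xi,\eta)$ are positive, and $\Phi(P):=\eta^2/(t_2^2\xi)$ satisfies
$$\frac1{s^2\sum_iR(t_i)}\le\Phi(P)\le\frac{d^2}{s^2\sum_iR(t_i)}.\tag{3}$$
If $\Phi(P)>\kappa$ then $\pi(P)\notin\Omega$, and if $\Phi(P)<\kappa$ then $\pi(P)\in\operatorname{int}\Omega$.

Let $V$ be a vertex with $V(0)>0$. Its $d$ roots are simple and are all nodes. Let $t_r$ be the smallest, so that $2\le r\le r_0$. The node $t_{r+1}$ is also a root, since otherwise $V(t_{r+1})<0$. Thus $V$ is a positive multiple of
$$R(t)=(1-t/t_r)(1-t/t_{r+1})G(t),$$
where $G(0)=1$ and the $d-2$ roots of $G$ are nodes larger than $t_{r+1}$. The polynomial $G$ is positive at $t_1,\dots,t_{r+1}$. It is nonnegative at the later nodes, because there the first two factors of $R$ have positive product.

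Since $t_{r+1}\le1$, we have $|R|\le d^d/(t_rt_{r+1}^{d-1})$ on $[0,d-1]$. By (3),
$$\Phi(V)\ge\frac{t_{r+1}^{d-1}}{p\,d^d\,t_r}=8d^d>\kappa .$$

Now let $V^*\in\Lambda$ be the normalization of
$$R^*(t)=(1-t/t_r)^2G(t),$$
which is nonnegative at every node. It vanishes at exactly $d-1$ nodes, all of them roots of $V$. So $V^*$ lies in the relative interior of an edge at $V$.

One of the $d-1$ nodes $1,\dots,d-1$, say $k$, is not a root of $G$. Every root $s'$ of $G$ is either at most $1/2$, or an integer in $[1,d-1]$ different from $k$. In both cases $|1-k/s'|\ge1/d$. Therefore $R^*(k)\ge(2t_r)^{-2}d^{-(d-2)}$, and (3) gives
$$\Phi(V^*)\le4d^d<\kappa .$$
Consequently the open segment $(V,V^*)$ contains a point $\lambda_V$ with $\pi(\lambda_V)\in\partial\Omega$.

The edge containing $V^*$ determines $V$. Indeed, the roots of $V$ are the $d-1$ nodes that vanish on this edge, together with the successor of the smallest of them. So no edge contains two of the points $V^*$.

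**Step 3: disjoint caps.** Mark one interior point on each edge of $\Lambda$: the point $V^*$ if the edge contains one, and the midpoint otherwise. Since $\Lambda$ is simple, each vertex $V$ has a unique affine function $b_V$ that equals $1$ at $V$ and vanishes at the marked points of the $d$ edges at $V$. By construction, $b_V(\lambda_V)>0$.

The function $b_V$ decreases strictly along each edge leaving $V$, and it is negative at the neighbors of $V$. In particular $V$ is its unique maximizer. Every other vertex is joined to $V$ by an edge path on which $b_V$ increases, and this path passes through a neighbor of $V$. Hence $b_V<0$ at all vertices other than $V$.

We claim that $b_V$ and $b_{V'}$ are never both positive on $\Lambda$ when $V\ne V'$. The maximum of $\min(b_V,b_{V'})$ over $\Lambda$ is attained at a vertex of $\Lambda\cap\{b_V\ge b_{V'}\}$ or of $\Lambda\cap\{b_V\le b_{V'}\}$. It is therefore attained on an edge of $\Lambda$. If it were positive, both $V$ and $V'$ would be endpoints of this edge. But on $[V,V']$ the two functions are positive on opposite sides of the marked point. This proves the claim.

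**Step 4: conclusion.** Put $a_V=b_V-\epsilon$, where $0<\epsilon<\min_Vb_V(\lambda_V)$. Then $a_V(\lambda_V)>0$, and the sets $\Lambda\cap\{a_V\ge0\}$ are pairwise disjoint.

Apply Lemma 3.3 to these $u(p,d)\ge3$ functions, and then apply Lemma 3.5. The resulting map $f$ has critical directions $v_V=(0,e_V)$ with
$$\lambda\nabla^2f(0)(v_V,v_V)=2a_V(\lambda)\qquad(\lambda\in\Lambda).$$
No multiplier makes two of these numbers nonnegative. So $S$ needs at least $u(p,d)$ elements, and (i) gives $\sigma(f,0)=u(p,d)$. □

**Corollary 4.2.** *Let $D=\mathbb R^p_+$. Over all $n$ and all maps $f:\mathbb R^n\to\mathbb R^p$ twice differentiable at a point $\bar x\in\operatorname{strl}(2,f)$, the largest value of $\sigma(f,\bar x)$ is $1$ for $p\le2$ and $U(p)$ for $p\ge3$.*

*Proof.* If $\dim\Lambda(f,\bar x)\le1$, then $\sigma(f,\bar x)\le2$ by Proposition 3.2. So the case $p\ge3$ follows from Theorem 4.1.

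For $p\le2$, the only case with two vertices is $p=2$ and $\nabla f(\bar x)=0$. Then $\max_i\nabla^2f_i(\bar x)(v,v)\ge c\|v\|^2$ for all $v$ and some $c>0$. Yuan's lemma [20] states that two quadratic forms with nonnegative maximum have a positive semidefinite convex combination. Applied to the forms $\nabla^2f_i(\bar x)(v,v)-c\|v\|^2$, it gives one multiplier satisfying (1). The map $f(x)=\|x\|^2e$ has support number $1$. □

For instance, twenty quadratic objectives can require $U(20)=4290$ supports. We do not determine the fewest variables with which $U(p)$ is attained. The next theorem shows that the exponential growth does not depend on having many variables.

**Theorem 4.3.** *Let $D=\mathbb R^p_+$. For each $1<b<\varphi$ there is a constant $c$ such that, for all sufficiently large $p$, some quadratic map $f:\mathbb R^n\to\mathbb R^p$ with $n\le cp$ satisfies $0\in\operatorname{strl}(2,f)$ and $\sigma(f,0)\ge b^p$.*

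*Proof.* Fix $b<b_1<\varphi$. Choose $p_0$ and $3\le d\le p_0-1$ so that
$$\nu:=u(p_0-1,d-1)\ge b_1^{p_0}.$$
Let $\Lambda_0=\Delta_{p_0}\cap E_0$, $\pi$ and $\Omega$ be as in Step 1 of the proof of Theorem 4.1, for the pair $(p_0,d)$. Dividing polynomials by $t$ shows that exactly $\nu$ vertices $V$ of $\Lambda_0$ satisfy $V(0)=0$. All of them project into $\partial\Omega$.

For each such $V$, let $c_V(\lambda)$ be the sum of those coordinates of $\lambda$ that vanish at $V$. This function is nonnegative on $\Lambda_0$ and vanishes only at $V$. Given $k\ge1$, choose $\epsilon>0$ so that the sets $\Lambda_0\cap\{c_V\le k\epsilon\}$ are pairwise disjoint. Lemma 3.3, with $a_V=\epsilon-c_V$ and $\lambda_V=V$, provides forms $q_\lambda$ on $\mathbb R^\nu$.

Let
$$\Lambda=\{k^{-1}(\lambda^1,\dots,\lambda^k):\lambda^j\in\Lambda_0\}.$$
This is the section of $\Delta_{kp_0}$ by the subspace of $E_0^k$ on which the $k$ blocks have equal coordinate sums. Apply Lemma 3.5 to the forms $\sum_jq_{\lambda^j}(x^j)$ on $\mathbb R^{k\nu}$, whose maximum over $\Lambda$ is positive away from the origin.

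At the vector $(e_{V_1},\dots,e_{V_k})$ these forms take the value $k\epsilon-\sum_jc_{V_j}(\lambda^j)$. If this value is positive, then $c_{V_j}(\lambda^j)\le k\epsilon$ for every $j$. So each multiplier serves at most one of these $\nu^k$ vectors. We obtain $kp_0$ objectives in at most $k(p_0+\nu)$ variables, with support number at least $\nu^k$.

For general $p$, take $k=\lfloor p/p_0\rfloor$ and repeat one objective until there are $p$ of them. Repetition changes neither strict minimality nor the support number. Finally, $\nu^k\ge b_1^{p-p_0}\ge b^p$ for large $p$. □

We now allow an arbitrary ordering cone.

**Theorem 4.4.** *Let $D\subset\mathbb R^p$ be a closed, convex, pointed cone with nonempty interior.*

*(i) If $D$ is polyhedral with $k$ facets and $f$ is twice differentiable at $\bar x\in\operatorname{strl}(2,f)$, then $\sigma(f,\bar x)\le U(k)$ for $k\ge3$, and $\sigma(f,\bar x)\le1$ for $k\le2$.*

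*(ii) If $D$ is not polyhedral, then for every $\nu\ge3$ there is a homogeneous quadratic map $f:\mathbb R^\nu\to\mathbb R^p$ with $0\in\operatorname{strl}(2,f)$ and $\nu\le\sigma(f,0)<\infty$.*

*Proof.* (i) Write $D=\{y:\ell_iy\ge0,\ 1\le i\le k\}$. Consider $\tilde f=(\ell_1f,\dots,\ell_kf)$, ordered by $\mathbb R^k_+$. The maps $f$ and $\tilde f$ have the same critical cone. Since the $\ell_i$ generate $D^+$, they also have the same scalarizations, and hence the same support number.

By Hoffman's error bound, $\operatorname{dist}(y,-D)$ is at most a constant multiple of $\max(0,\ell_1y,\dots,\ell_ky)$. Thus $\bar x\in\operatorname{strl}(2,\tilde f)$, and Corollary 4.2 applies.

(ii) The compact convex set $\Lambda=\{\lambda\in D^+:\lambda e=1\}$ has infinitely many extreme points, so its dimension is at least two. Choose as many extreme points as Theorem 2.5 requires for $\nu$, and surround them by disjoint open balls.

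Each chosen point lies outside the compact convex hull of the part of $\Lambda$ not in its ball. By separation, there is an affine function $a_j$ that is positive at this point and negative on $\Lambda$ outside its ball. The sets $\Lambda\cap\{a_j\ge0\}$ are therefore pairwise disjoint.

Fix an affine map $\pi$ of $\operatorname{aff}\Lambda$ onto $\mathbb R^2$. Each set $\pi(\operatorname{ri}\Lambda\cap\{a_j>0\})$ is open and nonempty. So we can select one point from each, with no three collinear. By Theorem 2.5, some $\nu$ of these points are the vertices of a convex polygon $\Omega$.

Apply Lemma 3.3 to the corresponding functions $a_j$. Choose a homogeneous quadratic map $f$ with $\lambda f=q_\lambda$ for $\lambda\in\Lambda$. Then $\Lambda(f,0)=\Lambda$ and $C(f,0)=\mathbb R^\nu$. Compactness of the unit sphere gives $\sigma(f,0)<\infty$, and Theorem 2.2 gives $0\in\operatorname{strl}(2,f)$. The directions $e_1,\dots,e_\nu$ require distinct multipliers, so $\sigma(f,0)\ge\nu$. □

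Theorem 2.2 is designed for data that need not be twice differentiable. In that setting there is no upper bound, even in the smallest multiobjective case.

**Example 4.5.** Let $D=\mathbb R^2_+$, $\nu\ge1$ and $\epsilon=1/(2\nu-1)$. Define $f:\mathbb R^2\to\mathbb R^2$ by $f(0)=0$ and
$$f(x)=\epsilon\|x\|^2(1,1)+\sin(\log\|x\|)\,(x_2^2,-x_1^2)\qquad(x\neq0).$$
We have $\nabla f(x)=O(\|x\|)$, and the second derivatives are bounded away from the origin. So $f$ is of class $C^{1,1}$ and every direction is critical at $0$. We show that $\sigma(f,0)=\nu$.

For $\lambda=(a,1-a)$ with $a\in[0,1]$, and for a unit vector $v$,
$$\liminf_{t\downarrow0}t^{-2}\lambda f(tv)=\epsilon-|a-v_1^2| .$$
By Proposition 3.1(i), the intervals $(a-\epsilon,a+\epsilon)$ coming from a settling family must cover $[0,1]$. Since $2\epsilon(\nu-1)<1$, at least $\nu$ supports are needed.

Conversely, take $a=(2j-1)/(2\nu)$ for $1\le j\le\nu$, and put
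$$F(x)=\epsilon\|x\|^2-\big|a\|x\|^2-x_1^2\big| .$$
Then $(\lambda,F)$ is a weak local support. For $T>0$ let $B$ be the compact set of symmetric bilinear forms $N_y$, $\|y\|=1$, given by
$$N_y(w,w)=F(y)\|w\|^2+T\big(\|w\|^2-\langle y,w\rangle^2\big).$$
We have $F(x)=N_{x/\|x\|}(x,x)$ for $x\ne0$, and $B_\infty=\{0\}$.

The function $F$ is continuous and even, and it is positive at the unit vectors $v$ with $|a-v_1^2|\le1/(2\nu)$. By compactness, for large $T$ we have $N_y(v,v)>0$ for all such $v$ and all $y$. So these $\nu$ supports settle every direction, and $0\in\operatorname{strl}(2,f)$.

## 5. Problem with equality-inequality constraints

Consider
$$\mathbb R^p_+\text{-}\min f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,$$
with twice continuously differentiable data. Let $\bar x$ be feasible, and assume that $\nabla h(\bar x)$ is surjective. After discarding the inactive inequalities, we may assume that $g$ has $m$ components and $g(\bar x)=0$.

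Following [12, Section 5], we use as supports the Lagrangians $L=\lambda f+\beta g+\gamma h$ with $(\lambda,\beta)\in\Delta_{p+m}$ and $\nabla L(\bar x)=0$. The critical cone is
$$C=\{v:\nabla f(\bar x)v\le0,\ \nabla g(\bar x)v\le0,\ \nabla h(\bar x)v=0\}.$$
The second-order sufficient condition requires that, for each $v\in C\setminus\{0\}$, one of these Lagrangians satisfies $\nabla^2L(\bar x)(v,v)>0$.

**Theorem 5.1.** *Let $p\ge1$, $m\ge0$ and $p+m\ge3$. If the second-order sufficient condition holds, it can be verified with at most $U(p+m)$ Lagrangians. For each such pair $(p,m)$, some problem with quadratic data and no equality constraints requires exactly this many.*

*Proof.* Since $\nabla h(\bar x)$ is surjective, $\gamma$ is determined linearly by $(\lambda,\beta)$. The multipliers therefore form a polytope with at most $p+m$ facets. The number $\nabla^2L(\bar x)(v,v)$ is linear in the multiplier, so the vertices suffice, and Theorem 2.4 gives the bound.

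For sharpness, take the map of Theorem 4.1(ii) with $p+m$ components and the best value of $d$. Regard its last $m$ components as constraints. The multipliers, the critical cone and the Hessians are unchanged. □

For a single objective, the Mangasarian–Fromovitz constraint qualification (MFCQ) allows us to normalize $\lambda=1$. The set of Lagrange multipliers $(\beta,\gamma)$ is then bounded. At a local minimum it is nonempty, and for each $v\in C$ some multiplier satisfies the necessary condition $\nabla^2L(\bar x)(v,v)\ge0$ (see [11] or [14, Theorem 1]).

**Corollary 5.2.** *Let $\bar x$ be a local minimum of a scalar problem with twice continuously differentiable data and $m\ge3$ active inequalities, at which MFCQ holds. Then a fixed set of at most $U(m)$ Lagrange multipliers verifies the second-order necessary condition on all of $C$. The same set verifies the second-order sufficient condition whenever that condition holds. For every $m\ge3$, there is a problem with linear objective and $m$ quadratic constraints, satisfying MFCQ and the sufficient condition, for which neither condition can be verified with fewer than $U(m)$ multipliers.*

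*Proof.* The Lagrange multipliers form a polytope with at most $m$ facets. Its vertices give the upper bounds.

For sharpness, let $f=(f_1,\dots,f_m)$ be the map of Theorem 4.1(ii) with $u(m,d)=U(m)$, and consider
$$\min z\quad\text{subject to}\quad f_i(x)-z\le0,\qquad 1\le i\le m .$$
The origin is a local minimum, and MFCQ holds there in the direction of increasing $z$. The set of Lagrange multipliers is $\Lambda(f,0)$, and the critical cone is $C(f,0)\times\{0\}$. On this cone the Hessian of the Lagrangian with multiplier $\beta$ is $\beta\nabla^2f(0)$. Both lower bounds now follow from Theorem 4.1(ii). □
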